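\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Vs}{\hat V_n^{\mathrm{stream}}}
\newcommand{\sgen}{\sigma_{\mathrm{gen}}}
\newcommand{\sroll}{\sigma_{\mathrm{roll}}}
\newcommand{\sstr}{\sigma_{\mathrm{stream}}}
\allowdisplaybreaks

\title{Instance-Optimal Entropic Risk-Aware Monte Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
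We study Monte Carlo tree search (MCTS) for finite Markov decision processes (MDPs) with \textit{entropic risk measure} (ERM) objectives. The best known guarantee, due to Santos et al.\ (2026), is polynomial concentration of the root estimate, with constants that depend on the action gaps. We give a search algorithm whose root estimate: (i) has \textit{Gaussian concentration}, with no condition on the gaps; and (ii) attains the \textit{best possible constant} in the Gaussian tail on every MDP, including MDPs with several optimal policies. We identify this constant and prove the matching lower bound, both when the simulator produces rollouts from the root and when it can be called at any state. In the second case our error bounds are polynomial in the horizon and, for a given MDP, bounded uniformly in the risk parameter. The error of the earlier root estimate can be exponential in the horizon even with two states.
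\end{abstract}

\section{Introduction}

Monte Carlo tree search (MCTS) plans in a Markov decision process (MDP) using simulated transitions. It keeps statistics at the nodes it has reached, uses them to decide what to simulate next, and reports an estimate of the optimal value at the root. The standard selection rule treats each node as a bandit \citep{kocsis_2006}. With polynomial exploration bonuses, the root estimate after $n$ iterations has error of order $n^{-1/2}$ and polynomially decaying tails \citep{shah_2020,dam_2024,comer_2025}.

These results concern the expected cost. A planner who wishes to guard against rare, expensive outcomes can minimize the \textit{entropic risk measure} (ERM) of the cost instead \citep{howard_1972}. Its parameter $\beta>0$ sets the degree of risk aversion, and its optimal value $V^*$ solves a Bellman equation \citep{hau_2023}. The ERM is harder to estimate than the mean, since it may be determined by trajectories that are seldom simulated.

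\citet{santos_2026} introduced \textsc{ERM-MCTS}, the first tree search algorithm with a guarantee for this objective. It reports the empirical ERM $\Vs$ of the costs of its $n$ rollouts. Their main result (Theo.~5), with its best choice of exponent, states that for suitable bonus constants $\E[\Vs]\to V^*$, and that there are $\theta_0,\xi_0>1$ with
\begin{equation}\label{eq:source}
\P\big[\pm(\Vs-V^*)\ge z/\sqrt n\,\big]\le \theta_0\, z^{-\xi_0},\qquad n\ge1,\ z\ge1 .
\end{equation}
The proof works with a unique optimal action at each node. Both $\theta_0$ and the bonus constants depend on the unknown action gaps, and both grow exponentially in $\beta$ times the range of the cumulative cost. An exponential factor is necessary in the worst case \citep{mortensen_2025,essakine_2026}, and the worst-case exponent is now known for related learning problems \citep{essakine_2026,bahrami_2026}. This leaves open how accurately $V^*$ can be estimated on a given MDP, and by what kind of search.

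In this work, we answer that question for every finite MDP. We give an algorithm, \textsc{Tilted-MCTS}, and an explicit number $\sigma_*$ depending on the MDP, such that
\begin{equation}\label{eq:informal}
\P\big[|\hat V_n-V^*|>(\sigma_*+o(1))\,z/\sqrt n\,\big]\le \theta\, e^{-z^2/2},
\end{equation}
where $\theta=3$ if the optimal policy is unique. We then show that \textit{no algorithm} satisfies such a bound near the given MDP with a constant below $\sigma_*$. Our upper bound is non-asymptotic. A cruder Gaussian bound holds for all $n$ and $z$, and implies \eqref{eq:source} for our estimate with every $\xi_0$ and with a $\theta_0$ that is free of gaps. The algorithm directs its simulations according to an exponentially tilted version of the MDP, and computes its estimate by Bellman backups. The change of estimate is necessary: no action-selection rule gives $\Vs$ Gaussian tails.

Sec.~\ref{sec:allocation} shows that, to first order, the root error is a linear function of the sampling errors with weights given by the tilted MDP. This reduces the search to an allocation problem, which we solve in closed form on trees. Sec.~\ref{sec:mcts} presents the algorithm, the upper bound and the lower bound. Sec.~\ref{sec:examples} compares the resulting constants with that of \textsc{ERM-MCTS}. Appendix~\ref{app:related} discusses earlier work and the ideas we take from it, and the remaining appendices contain the proofs.

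\paragraph{Contributions}
Our main contribution is the \textit{exact optimal concentration constant} for entropic risk-aware planning, together with a search algorithm that attains it (Theos.~\ref{theo:upper} and~\ref{theo:lower}). We also show that this constant can be exponentially smaller, in the horizon, than that of \textsc{ERM-MCTS}.

\section{Background}

\subsection{Markov decision processes}

An MDP has states $\S$, actions $\A$, a transition kernel $P$, costs $c_0,\dots,c_H$, an initial state $s_0$, a discount factor $\gamma\in(0,1]$ and a horizon $H$. We write $S=|\S|$ and $A=|\A|$. For a pair $x=(s,a)$, $P_x$ is the law of the next state and $P_x[f]=\sum_{s'}P_x(s')f(s')$. A trajectory with pairs $x_h=(s_h,a_h)$ has cost $G=\sum_{h<H}\gamma^hc_h(x_h)+\gamma^Hc_H(s_H)$. Policies are deterministic and Markovian unless we say otherwise, and may depend on the depth $h$.

\begin{assumption}\label{ass:mdp}
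The sets $\S$ and $\A$ are finite. The costs are known and lie in $[-R,R]$. The kernel is unknown, and a simulator call at $x$ returns an independent draw from $P_x$.
\end{assumption}

\noindent This is the setting of \citet{santos_2026}. For convenience, $\S$ contains an absorbing state $\partial$ with zero costs; an unreachable one can always be added.

One iteration of a search performs a \textit{probe}, which consists of $H$ simulator calls. We treat two forms of access together.
\begin{itemize}
\item \textit{Rollout access.} A probe is a policy, which is run from $s_0$ to depth $H$. This is how \textsc{ERM-MCTS} uses the simulator.
\item \textit{Generative access.} A probe is a pair $x$, which is called $H$ times.
\end{itemize}
A \textit{design} $m$ is a probability distribution on probes, and $w_m(x)$ is the expected number of calls at $x$ in a probe drawn from $m$. We write $m_0$ for the uniform design, $w_0=w_{m_0}$, and $m^\eta=(1-\eta)m+\eta m_0$. Under rollout access, $m_0$ amounts to choosing actions uniformly at random.

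Our lower bound allows more general algorithms. Under rollout access they generate $n$ trajectories from $s_0$ with arbitrary adaptive choices of actions. Under generative access they make $nH$ calls at adaptively chosen pairs.

\subsection{Risk-aware Markov decision processes}

The objective is to minimize $\mathrm{ERM}_\beta(G)=\beta^{-1}\ln\E[e^{\beta G}]$. We multiply the depth-$h$ values of \citet{hau_2023} by $\gamma^h$, so that a single $\beta$ serves all depths. Their Bellman equations become
\begin{equation}\label{eq:bellman}
V_H=\gamma^Hc_H,\qquad Q_h(x)=\gamma^hc_h(x)+\frac1\beta\ln P_x\big[e^{\beta V_{h+1}}\big],\qquad V_h(s)=\min_aQ_h(s,a),
\end{equation}
and the optimal value is $V^*=V_0(s_0)$. Let
\[
D=2R\sum_{h=0}^H\gamma^h,\qquad u=\min\{D,1/\beta\}.
\]
For any kernel, all values lie in $[-D/2,D/2]$. We will measure errors in units of $u$.

The gap of an action is $\Delta_h(s,a)=Q_h(s,a)-V_h(s)$. For $\lambda\ge0$, let $\Pi(\lambda)$ be the set of policies that choose an action of gap at most $\lambda$ at every $(h,s)$. Let $\nu(\lambda)\le A^{SH}$ be the number of distinct trajectory laws that these policies induce. We say that \textit{the optimum is unique} if $\nu(0)=1$.

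\section{Risk-aware sample allocation}\label{sec:allocation}

In this section, we study how the root value reacts to an error in the kernel (Sec.~\ref{sec:tilt}), and which design makes that reaction smallest (Sec.~\ref{sec:design}). These results are deterministic. Sec.~\ref{sec:mcts} applies them to empirical kernels.

\subsection{The tilted MDP}\label{sec:tilt}

For $h<H$, define
\[
r_h(x,s')=\frac{e^{\beta V_{h+1}(s')}}{P_x[e^{\beta V_{h+1}}]},\qquad g_h(x,s')=\frac{r_h(x,s')-1}{\beta},\qquad T_{h,x}(s')=P_x(s')\,r_h(x,s').
\]
Then $P_x[g_h]=0$, and $T_{h,x}$ is a probability distribution that favors expensive successors. We call the MDP with these transitions the \textit{tilted MDP}. Let $\tE^\pi$ denote expectation in it under a policy $\pi$, and let $d_h^\pi$ be the corresponding law of $x_h$. The \textit{influence} of the pair $x$ and its variance are
\[
\psi_x^\pi(s')=\sum_{h<H}d_h^\pi(x)\,g_h(x,s'),\qquad v^\pi(x)=P_x\big[(\psi_x^\pi)^2\big].
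\]
Let $\kappa$ be the largest value of $r_h(x,s')$ over transitions with $P_x(s')>0$. If $p_{\min}$ is the smallest positive transition probability, then
\begin{equation}\label{eq:kappa}
1\le\kappa\le\min\{1/p_{\min},\,e^{\beta D}\}.
\end{equation}
Lower-order terms will be controlled by
\[
\Gamma=2SAH\kappa\quad\text{(generative access)},\qquad \Gamma=2SHA^He^{\beta D}\quad\text{(rollout access)}.
\]
Fix $\eta\in(0,1/8]$. We write $a\lesssim b$ if $a\le(\Gamma/\eta)^{C}b$ for an absolute constant $C$.

For a second kernel $P'$, put $\rho_x=\|\sqrt{P'_x}-\sqrt{P_x}\|_2$. We call $P'$ \textit{$\rho$-close} to $P$ if $\sum_xw_0(x)\rho_x^2\le\rho^2$. Under generative access we also require the support of each $P'_x$ to lie in that of $P_x$. A prime on any of the quantities above means that it is computed from $P'$. The following result is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
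Let $P'$ be $\rho$-close to $P$ with $\rho\le\Gamma^{-2}$, and let $Z^\pi=\sum_xP'_x[\psi_x^\pi]$. Then,
\begin{enumerate}
\item $\max_a|Q'_0(s_0,a)-Q_0(s_0,a)|\lesssim u\rho$.
\item for every $\pi\in\Pi(0)$, we have $(V'_0(s_0)-V^*)-Z^\pi\lesssim u\rho^2$.
\item for some $\pi\in\Pi(\eta u/2)$, we have $Z^\pi-(V'_0(s_0)-V^*)\lesssim u\rho^2$.
\end{enumerate}
\end{lemma}

\noindent Up to a quadratic term, the root error therefore lies between two linear statistics. The lemma assumes no gap. Under rollout access, it also allows $P'$ to be entirely wrong at pairs that are rarely reached.

\subsection{The optimal design}\label{sec:design}

If the pair $x$ is sampled $nw_m(x)$ times, then $Z^\pi$ has variance $F(\pi,m)/n$, where
\[
F(\pi,m)=\sum_x\frac{v^\pi(x)}{w_m(x)}\qquad(0/0=0).
\]
By Lemma~\ref{lem:linear}, this variance should be small for all nearly optimal policies at once. We therefore define
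\begin{equation}\label{eq:sigma}
\sigma(\lambda)^2=\min_m\ \max_{\pi\in\Pi(\lambda)}F(\pi,m),\qquad \sigma_*=\sigma(0).
\end{equation}
The objective is convex and lower semicontinuous in $m$, and finite at $m_0$, so the minimum is attained. Moreover, $\sigma(\lambda)=\sigma_*$ whenever $\lambda$ is below the smallest positive gap. The next result, proved in Appendix~\ref{app:design}, shows that the design can be computed from an approximate kernel.

\begin{lemma}\label{lem:design}
Let $P'$ be $\rho$-close to $P$ with $\rho\le\Gamma^{-2}$, and let the design $m$ attain $\sigma'(\eta u)$. Then, for every $\pi\in\Pi(\eta u/2)$,
\[
F(\pi,m^\eta)-(1-\eta)^{-2}\sigma(2\eta u)^2\lesssim u^2\rho .
\]
\end{lemma}

We call the MDP a \textit{tree} if each reachable state other than $\partial$ is reached by exactly one history. Any MDP becomes a tree when histories are used as states, which is how MCTS usually treats it. On a tree, one extra backup solves \eqref{eq:sigma}, as we show in Appendix~\ref{app:tree}. Write $\chi_h(x)^2=P_x[g_h^2]$.

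\begin{lemma}\label{lem:tree}
On a tree, let $U_H=0$ and $U_h(s)^2=\sum_{a:\Delta_h(s,a)\le\lambda}U_h(s,a)^2$, where
\begin{align*}
U_h(x)^2&=\chi_h(x)^2+P_x\big[r_h^2\,U_{h+1}^2\big] &&\text{under rollout access},\\
U_h(x)&=\chi_h(x)+T_{h,x}[U_{h+1}] &&\text{under generative access}.
\end{align*}
Then $\sigma(\lambda)=U_0(s_0)$ in the first case and $\sigma(\lambda)=U_0(s_0)/\sqrt H$ in the second. The following descent from the root is an optimal design.
\begin{enumerate}
\item At a decision node $s$, select an action $a$ of gap at most $\lambda$ with probability $U_h(s,a)^2/U_h(s)^2$.
\item At a chance node $x$ under rollout access, follow the simulator. Under generative access, stop and probe $x$ with probability $\chi_h(x)/U_h(x)$, and move to $s'$ with probability $T_{h,x}(s')U_{h+1}(s')/U_h(x)$.
\end{enumerate}
Where a denominator vanishes, any choice is optimal.
\end{lemma}

\noindent Under rollout access the weights $P_x(s')r_h(x,s')^2$ sum to at least one, and they multiply along the tree. Under generative access the weights are probabilities. This is the source of the exponential separation between the two forms of access in Sec.~\ref{sec:examples}.

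\section{Tilted Monte Carlo tree search}\label{sec:mcts}

We now describe \textsc{Tilted-MCTS}. Its only tuning parameter is an integer $k\ge8$, and we put $\eta=1/k$. It stores transition counts in two tables. The \textit{pilot table} decides what to simulate, and the \textit{main table} produces the estimate. Each table defines an empirical kernel, in which a pair without samples leads to $\partial$. Iteration $t$ proceeds as follows.
\begin{enumerate}
\item If $t\equiv1\pmod k$, run a probe drawn from $m_0$ and record its transitions in the pilot table.
\item Otherwise, let $m_t$ solve \eqref{eq:sigma} for the current pilot kernel with $\lambda=\eta u$. Run a probe drawn from $m_t^\eta$ and record its transitions in the main table.
\end{enumerate}
After any number $n$ of iterations, the algorithm applies the backups \eqref{eq:bellman} with the main kernel. It returns the root action values $\hat Q_n(a)$ and their minimum $\hat V_n$. On a tree, the pilot kernel again defines a tree, so $m_t$ is the selection rule of Lemma~\ref{lem:tree}. Our main result is the following (full proof in Appendix~\ref{app:upper}).

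\begin{theorem}\label{theo:upper}
There is an absolute constant $C$ with the following property. Consider an MDP satisfying Assumption~\ref{ass:mdp}, any $\beta>0$ and either form of access, and let $n_0=(\Gamma/\eta)^C$. For every $z\ge1$, \textsc{Tilted-MCTS} satisfies:
\begin{enumerate}
\item for every $n\ge1$,
\[
\P\Big[\max_a|\hat Q_n(a)-Q_0(s_0,a)|>Dz\sqrt{n_0/n}\,\Big]\le e^{-z^2/2},
\]
and hence the same bound holds for $|\hat V_n-V^*|$.
\item for every $n\ge n_0z^2$,
\[
\P\Big[|\hat V_n-V^*|>\big((1+4\eta)\,\sigma(2\eta u)+\eta u\big)\frac{z}{\sqrt n}\Big]\le\big(\nu(\eta u)+2\big)\,e^{-z^2/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The uniform probes make both empirical kernels $\rho$-close to $P$, with $\rho\lesssim z/\sqrt n$. Lemma~\ref{lem:linear} then gives the first part, and reduces the second to the statistics $Z^\pi$. Once the random visit counts are replaced by their means, $Z^\pi$ is a sum of bounded terms that are independent given the pilot table. Lemma~\ref{lem:design} bounds the variance of this sum, and Bernstein's inequality bounds its tails.
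\end{proof}

\noindent The first part gives $\E|\hat V_n-V^*|\le2D\sqrt{n_0/n}$ and replaces the polynomial tail of \eqref{eq:source} by a Gaussian one. Under rollout access, its constant depends only on $S,A,H,\beta,R$ and $k$. Under generative access, \eqref{eq:kappa} gives $n_0\le(2kSAH/p_{\min})^C$, which is polynomial in the horizon and independent of $\beta$.

The second part identifies the leading constant. For a budget of $n$ iterations, take
\begin{equation}\label{eq:kn}
k=\max\{8,\lceil\ln n\rceil\}.
\end{equation}
This choice uses no knowledge of the MDP. It makes $n_0$ polylogarithmic in $n$, and yields \eqref{eq:informal} with $\theta=\nu(0)+2$ for large $n$ and all $1\le z\le\sqrt{n/n_0}$. When the optimum is unique, the same proof gives the limit law and a bias of nearly $1/n$.

\begin{corollary}\label{cor:clt}
Suppose the optimum is unique and $k$ is given by \eqref{eq:kn}. Then $\sqrt n(\hat V_n-V^*)$ converges in law to $\mathcal N(0,\sigma_*^2)$, $\;n\E[(\hat V_n-V^*)^2]\to\sigma_*^2$, and $|\E[\hat V_n]-V^*|\le(\ln n)^{O(1)}/n$.
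\end{corollary}

An algorithm that always returns the same number is exact on some MDPs, so a lower bound has to involve nearby MDPs as well. Fix the costs. We say that an algorithm \textit{achieves the constant $\sigma$ at $P$} if there are $\theta<\infty$ and a neighborhood $\mathcal U$ of $P$, among kernels with the same supports, such that
\begin{equation}\label{eq:achieve}
\limsup_{n\to\infty}\ \sup_{P'\in\mathcal U}\ \P_{P'}\big[|\hat V_n-V'_0(s_0)|>\sigma z/\sqrt n\,\big]\le\theta e^{-z^2/2}\qquad\text{for every }z\ge1 .
\end{equation}
The algorithm may depend on $n$, and may even be designed for $P$. We prove the following in Appendix~\ref{app:lower}.

\begin{theorem}\label{theo:lower}
For every MDP satisfying Assumption~\ref{ass:mdp}, every $\beta>0$ and either form of access,
\begin{enumerate}
\item no algorithm achieves a constant $\sigma<\sigma_*$ at $P$.
\item \textsc{Tilted-MCTS} with the choice \eqref{eq:kn} achieves every constant $\sigma>\sigma_*$ at $P$.
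\end{enumerate}
\end{theorem}

\noindent The result covers ties, at which $V^*$ is in general not a differentiable function of the kernel. For instance, if $H=1$, Lemma~\ref{lem:tree} shows that $\sigma_*^2$ is the sum of $\chi_0(s_0,a)^2$ over all optimal actions $a$.

\section{Illustrative examples}\label{sec:examples}

Write $\sroll$ and $\sgen$ for $\sigma_*$ under the two forms of access. We compare them with the error of the estimate of \citet{santos_2026}, namely $\Vs=\beta^{-1}\ln(n^{-1}\sum_{t\le n}e^{\beta G_t})$, where $G_t$ is the cost of the $t$-th rollout. Both propositions below are proved in Appendix~\ref{app:stream}.

\begin{proposition}\label{prop:compare}
Suppose the optimum is unique, and let $\sstr^2=\beta^{-2}\,\mathrm{Var}[e^{\beta(G-V^*)}]$ under the optimal policy. Then,
\begin{enumerate}
\item $\sgen\le\sroll\le\sstr$ and $\sgen^2\le2H\kappa u^2$. On a tree, $\sroll=\sstr$.
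\item if $\sstr>0$, every action-selection rule for which $\Vs\to V^*$ in probability satisfies
\[
\liminf_{n\to\infty}\P\big[\Vs-V^*>\sstr\, z/\sqrt n\,\big]\ge1-\Phi(z)
\]
for all $z$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:nogauss}
For each $\beta>0$ there are $\varepsilon>0$ and two MDPs, differing only in their kernels, with the following property. Any action-selection rule with $\E|\Vs-V^*|=O(n^{-1/2})$ on the first has $\P[\Vs-V^*\ge\varepsilon]\ge e^{-O(\sqrt n)}$ on the second.
\end{proposition}

\noindent Gaussian concentration would bound the last probability by $e^{-\Omega(n)}$, so no choice of bonuses can give it for $\Vs$. Also, $\sgen^2\le2H/(\beta^2p_{\min})$ when the optimum is unique. On a fixed MDP, this bound improves as the planner becomes more risk-averse. The next two examples have one action and $\gamma=1$. They show that both ratios $\sstr/\sroll$ and $\sroll/\sgen$ can be exponential in $H$.

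\paragraph{Repeated coin}
The states are $0$ and $1$, the next state is always uniform, and $c_h=s$. With $\tau=\tanh(\beta/2)$ we have $r_h=1\pm\tau$, so $v(x)=(\tau/\beta)^2(\sum_hd_h(x))^2$. Since $\sum_hd_h(x)\le2w_0(x)$,
\[
\sgen^2=\frac{H\tau^2}{\beta^2},\qquad \sroll^2\le\frac{2H\tau^2}{\beta^2},\qquad \sstr^2=\frac{(1+\tau^2)^H-1}{\beta^2}.
\]
For $\beta=2$ and $H=50$, the ratio $\sstr^2/\sroll^2$ exceeds $10^8$. The access to the simulator is the same, and the gain comes from pooling the samples of equal states.

\paragraph{Cascade of failures}
The states are $0,\dots,H$ and $\partial$, with $s_0=0$. From $j<H$ the process moves to $j+1$ or to $\partial$ with equal probabilities, and $H$ is absorbing. States $1,\dots,H$ have cost one, state $0$ has cost zero, and $\beta=\ln4$. The tilted weight of $\{G=j\}$ is proportional to $2^{j-1}$ for $j<H$ and to $2^H$ for $j=H$. The pair $x$ at state $H-1$ therefore has $d_{H-1}(x)\ge2/3$, while $\chi_{H-1}(x)=3/(5\beta)$ and $w_0(x)=2^{1-H}$. As $\kappa\le2$,
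\[
\sgen^2\le\frac{4H}{\beta^2},\qquad \sroll^2\ge\frac{2^{H+1}}{25\beta^2}.
\]
By Theo.~\ref{theo:lower}, every algorithm restricted to rollouts has an exponentially large constant here. With generative access, both the constant and $n_0$ are polynomial in $H$.

\section{Conclusion}

We have determined the optimal Gaussian concentration constant for estimating the entropic value of any finite MDP, and given a search algorithm that attains it. Three limitations remain. First, the guarantee concerns the returned values and says nothing about the costs of the simulated trajectories. Second, the threshold $n_0$ grows with the number of states and is exponential in $H$ under rollout access; we have not optimized it. Third, outside trees we do not know how to solve \eqref{eq:sigma} in polynomial time when many actions are nearly tied.

\subsubsection*{Broader Impact Statement}
This work is theoretical. Its instance-dependent bounds involve transitions that a planner may never have observed, so they should not be used as data-driven safety certificates.

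\appendix

\section{Extended related work}\label{app:related}

\subsection{Risk-neutral MCTS}
The node-by-node analysis of \citet{shah_2020} has been extended to stochastic transitions and power-mean backups \citep{comer_2025,dam_2024}, and to searches that merge equal states \citep{tran_2026}. These works establish the order of the root error and do not identify an optimal constant. Bellman backups in tree search are studied by \citet{keller_2013}. Sparse sampling and its refinements \citep{kearns_2002,grill_2016} have bounds that do not depend on the number of states. Our threshold $n_0$ does, so our results do not subsume theirs.

\subsection{Risk-aware MCTS and reinforcement learning}
The closest work is that of \citet{santos_2026}, whose setting we adopt. Earlier, \citet{hayes_2023} proposed tree search for nonlinear utilities without convergence guarantees. \citet{trinh_2026} obtain the rate $n^{-1/2}$ for a different objective, the nested conditional value-at-risk.

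For the ERM, \citet{essakine_2026} study best-policy identification from trajectories. \citet{mortensen_2025} and \citet{bahrami_2026} study a recursive discounted criterion, using a plug-in estimate with uniform sampling. For accuracy $\varepsilon$, the best of these sample complexities scale with $SA/(\beta\varepsilon)^2$ times the exponential of $\beta$ times the range of the return. Their tasks differ from ours, and their exponential factor is needed in the worst case. For the root value with a unique optimum and generative access, Theo.~\ref{theo:upper} gives $(2H\sgen^2+o(1))\,\varepsilon^{-2}\ln(3/\delta)$ calls at confidence $1-\delta$ as $\varepsilon\to0$, where $H\sgen^2\le2H^2\kappa/\beta^2$. This is consistent with their lower bounds, because $\kappa$ can be exponentially large when some transitions are exponentially rare. Measuring errors after exponentiating the Bellman equation is an idea of \citet{fei_2021}.

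\subsection{Optimal allocation and efficient estimation}
Sampling in proportion to standard deviations goes back to \citet{neyman_1934}; see \citet{carpentier_2015} for an adaptive version. \citet{mukherjee_2022} derive a recursive allocation on trees for risk-neutral evaluation of a fixed policy, which is the nearest precedent for Lemma~\ref{lem:tree}. \citet{zhu_2024} prove central limit theorems for risk-neutral plug-in values and use them to guide sampling. Designs that minimize the largest variance over a set of candidates are standard in pure exploration \citep{fiez_2019,wagenmaker_2022}, and \citet{marjani_2021} study instance-dependent allocation with a generative model.

The two separations in Sec.~\ref{sec:examples} also have precedents. Using the Markov property removes an exponential dependence on the horizon in off-policy evaluation \citep{kallus_2020}. Resampling does so for Feynman--Kac models \citep{cerou_2011}, where the tilted kernel is a classical object. Our lower bound follows the change-of-measure argument of \citet{bahadur_1960}. Proposition~\ref{prop:nogauss} is an instance of the known trade-off between expected regret and regret tails \citep{simchi_2023}. What we add is the constant \eqref{eq:sigma} for entropic planning, its exact optimality with and without ties, and a non-asymptotic analysis whose threshold $n_0$ involves no gaps.

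\section{Standard inequalities}\label{app:standard}

\paragraph{Bernstein's inequality.} Let $\xi_t$ be independent and centered, with $|\xi_t|\le b$ and total variance $\varsigma^2$. Then, for $\Lambda>0$ \citep[Theo.~2.10]{boucheron_2013},
\begin{equation}\label{eq:bernstein}
\P\Big[\sum_t\xi_t>\varsigma\sqrt{2\Lambda}+b\Lambda/3\Big]\le e^{-\Lambda}.
\end{equation}

\paragraph{Chernoff bounds.} A binomial variable with mean at least $2\mu$ is below $\mu$ with probability at most $e^{-\mu/4}$. If $\hat p_j$ is the mean of the first $j$ terms of an i.i.d.\ Bernoulli($p$) sequence, then
\begin{equation}\label{eq:ville}
\P\Big[\exists j\ge\mu:\ \big|\sqrt{\hat p_j}-\sqrt p\,\big|\ge\sqrt{\Lambda/\mu}\,\Big]\le2e^{-\Lambda}.
\end{equation}
Indeed, if $\hat p_j\ge q>p$ or $\hat p_j\le q<p$, the likelihood ratio of Bernoulli($q$) to Bernoulli($p$) is at least $e^{j\,\mathrm{kl}(q,p)}$. The maximal inequality for nonnegative martingales and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give \eqref{eq:ville}.

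\paragraph{Hellinger distance.} Write $P'_x-P_x=2\sqrt{P_x}(\sqrt{P'_x}-\sqrt{P_x})+(\sqrt{P'_x}-\sqrt{P_x})^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hellinger}
|(P'_x-P_x)[f]|\le2\rho_x\sqrt{P_x[f^2]}+\rho_x^2\max|f|,
\end{equation}
where the maximum is over the union of the two supports. Also, $\|P'_x-P_x\|_1\le2\rho_x$ and $\rho_x^2\le2$.

\paragraph{Change of measure.} Let $\P$ and $\P'$ be the laws of a run of an algorithm under $P$ and $P'$, and let $N(x)$ count its calls at $x$. The chain rule and the data-processing inequality \citep{garivier_2019} give, for every event $E$,
\begin{equation}\label{eq:change}
\sum_x\E[N(x)]\,\KL(P_x\|P'_x)=\KL(\P\|\P')\ge\P[E]\ln\frac1{\P'[E]}-\ln2 .
\end{equation}

\section{Proofs of Lemmas~\ref{lem:linear}, \ref{lem:design} and~\ref{lem:tree}}

In Appendices~\ref{app:apriori} to~\ref{app:design}, $P'$ is $\rho$-close to $P$ and $\rho\le\Gamma^{-2}$. We often use $\beta u\le1$. All recursions over the depth are additive, so the exponents hidden in $\lesssim$ do not grow with $H$.

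\subsection{Auxiliary result}\label{app:apriori}

By \eqref{eq:bellman}, $\ln r_j(x_j,s_{j+1})=\beta(\gamma^jc_j(x_j)+V_{j+1}(s_{j+1})-V_j(s_j)-\Delta_j(x_j))$. Hence the density of the tilted law of the first $h$ steps with respect to the original law is
\begin{equation}\label{eq:density}
L_h=\prod_{j<h}r_j(x_j,s_{j+1})=\exp\Big(\beta\Big(\sum_{j<h}\gamma^jc_j(x_j)+V_h(s_h)-V^*-\sum_{j<h}\Delta_j(x_j)\Big)\Big)\le e^{\beta D}.
\end{equation}

\begin{lemma}\label{lem:apriori}
For all $h$, $x$ and $\pi$, and all $s'$ in the support of $P_x$ or of $P'_x$,
\begin{enumerate}
\item $|Q'_h(x)-Q_h(x)|\lesssim u$ and $e^{\beta|Q'_h(x)-Q_h(x)|}\lesssim1$.
\item $r_h(x,s'),\,r'_h(x,s')\lesssim1$ and $|g_h(x,s')|,\,|g'_h(x,s')|\lesssim u$.
\item $d_h^\pi(x)\lesssim w_0(x)$ and $|\psi^\pi_x(s')|\lesssim u\,w_0(x)$, and likewise for the primed quantities.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|r-1|\le\max\{1,r\}\min\{1,|\ln r|\}$ and $|\ln r_h|\le\beta D$, every kernel satisfies
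\begin{equation}\label{eq:gbound}
|g_h|\le u\max\{1,r_h\}.
\end{equation}
It is therefore enough to prove the bounds on $Q'-Q$, on $r,r'$ and on $d,d'$.

Under rollout access, $|Q'_h-Q_h|\le D\le ue^{\beta D}$ and $r_h,r'_h\le e^{\beta D}$. Let $p_h^\pi$ be the law of $x_h$ in the original MDP. Uniformly random actions follow $\pi$ along any given path with probability at least $A^{-H}$, so $p_h^\pi\le A^Hw_0$. By \eqref{eq:density}, $d_h^\pi\le e^{\beta D}A^Hw_0$. This argument applies to every kernel, and so to $P'$.

Under generative access, $w_0=w'_0=H/(SA)$, which gives the bounds on $d$ and $d'$. Moreover $\rho_x\le\sqrt{SA}\,\rho$. By the support condition and \eqref{eq:gbound},
\[
|P'_x[g_h]|=|(P'_x-P_x)[g_h]|\le2\rho_x\kappa u\le u/(2H).
\]
As $P'_x[r_h]=1+\beta P'_x[g_h]$, it follows that $|\beta^{-1}\ln P'_x[r_h]|\le u/H$. Now \eqref{eq:bellman} gives, under either form of access,
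\begin{equation}\label{eq:ratio}
e^{\beta(Q'_h(x)-Q_h(x))}=P'_x\big[r_h\,e^{\beta(V'_{h+1}-V_{h+1})}\big].
\end{equation}
Thus $\|V'_h-V_h\|_\infty\le\|Q'_h-Q_h\|_\infty\le u/H+\|V'_{h+1}-V_{h+1}\|_\infty$, and all these norms are at most $u$. Finally, the identity
\begin{equation}\label{eq:rratio}
r'_h(x,s')/r_h(x,s')=\exp\big(\beta(V'_{h+1}-V_{h+1})(s')-\beta(Q'_h-Q_h)(x)\big)
\end{equation}
shows that $r'_h\le e^2\kappa$ on the support of $P_x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $\phi(y)=(e^{\beta y}-1)/\beta$. This function is increasing, and
\begin{equation}\label{eq:phi}
e^{-\beta|y|}|y|\le|\phi(y)|\le e^{\beta|y|}|y|,\qquad 0\le\phi(y)-y\le\beta y^2e^{\beta|y|}.
\end{equation}
Define
\[
\epsilon_h(x)=\phi(Q'_h(x)-Q_h(x)),\qquad \delta_h(s)=\phi(V'_h(s)-V_h(s)),\qquad b_h(s)=\max_a|\epsilon_h(s,a)|/u,
\]
with $b_H=0$. The number $V'_h(s)-V_h(s)$ lies between the smallest and the largest of the numbers $(Q'_h-Q_h)(s,a)$. Together with Lemma~\ref{lem:apriori} and \eqref{eq:phi}, this gives
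\begin{equation}\label{eq:b}
b_h(s)\lesssim1,\qquad|\delta_h(s)|\le u\,b_h(s),\qquad |V'_h(s)-V_h(s)|\le\max_a|(Q'_h-Q_h)(s,a)|\lesssim u\,b_h(s).
\end{equation}
Equation \eqref{eq:ratio} can be rewritten as
\begin{equation}\label{eq:recursion}
\epsilon_h(x)=P'_x[g_h]+T_{h,x}[\delta_{h+1}]+(P'_x-P_x)[r_h\delta_{h+1}].
\end{equation}

\paragraph{Proof of part 1.}
Since $P_x[g_h]=0$, the first and third terms of \eqref{eq:recursion} are $\lesssim u\rho_x$ in absolute value. So there is a number $K\lesssim1$ such that, for all $h$ and $s$,
\[
b_h(s)\le\max_a\big\{K\rho_{(s,a)}+T_{h,(s,a)}[b_{h+1}]\big\}.
\]
Let $\bar\pi$ maximize the expected sum of the rewards $\rho_x$ in the tilted MDP, from every $(h,s)$. Backward induction gives $b_h(s)\le K\,\tE^{\bar\pi}[\sum_{j\ge h}\rho_{x_j}\mid s_h=s]$. Given any $\pi$, let $\pi^\circ$ follow $\pi$ before depth $h$ and $\bar\pi$ from then on. By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:apriori},
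\begin{equation}\label{eq:l2}
\tE^\pi[\rho_{x_h}^2]\lesssim\sum_xw_0(x)\rho_x^2\le\rho^2,\qquad
\tE^\pi[b_h(s_h)^2]\le K^2H\sum_{j\ge h}\tE^{\pi^\circ}[\rho_{x_j}^2]\lesssim\rho^2 .
\end{equation}
Part 1 is the case $h=0$, combined with \eqref{eq:b}.

\paragraph{Proof of part 2.}
By \eqref{eq:hellinger} and $P_x[r_h^2\delta_{h+1}^2]\lesssim u^2\,T_{h,x}[b_{h+1}^2]$, the third term of \eqref{eq:recursion} satisfies
\[
|(P'_x-P_x)[r_h\delta_{h+1}]|\lesssim u\big(\rho_x^2+T_{h,x}[b_{h+1}^2]\big).
\]
Its tilted expectation is $\lesssim u\rho^2$ by \eqref{eq:l2}. Take the tilted expectation of \eqref{eq:recursion} at $x_h$ and sum over $h$. Since $\sum_h\tE^\pi[P'_{x_h}[g_h]]=Z^\pi$ and $\delta_H=0$, we obtain
\[
\Big|\delta_0(s_0)-Z^\pi-\sum_{h<H}\tE^\pi[\delta_h(s_h)-\epsilon_h(x_h)]\Big|\lesssim u\rho^2 .
\]
By part 1 and \eqref{eq:phi}, $\delta_0(s_0)$ differs from $V'_0(s_0)-V^*$ by $\lesssim\beta u^2\rho^2\le u\rho^2$. Hence every policy satisfies
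\begin{equation}\label{eq:expansion}
\Big|V'_0(s_0)-V^*-Z^\pi-\sum_{h<H}\tE^\pi[\delta_h(s_h)-\epsilon_h(x_h)]\Big|\lesssim u\rho^2 .
\end{equation}
If $a$ is optimal for $P$ at $(h,s)$, then $V'_h(s)-V_h(s)\le(Q'_h-Q_h)(s,a)$, that is, $\delta_h(s)\le\epsilon_h(s,a)$. So the sum in \eqref{eq:expansion} is nonpositive for $\pi\in\Pi(0)$, which proves part 2.

\paragraph{Proof of part 3.}
Call a node $(h,s)$ \textit{reliable} if $\max_a|(Q'_h-Q_h)(s,a)|\le\eta u/4$. At a reliable node, the gaps under $P$ and $P'$ differ by at most $\eta u/2$. At an unreliable node, \eqref{eq:b} gives $1\lesssim b_h(s)$.

Let $\pi$ choose an action that is optimal for $P'$ at reliable nodes, and one that is optimal for $P$ elsewhere. Then $\pi\in\Pi(\eta u/2)$. At a reliable node, $\delta_h(s)\ge\epsilon_h(s,\pi_h(s))$. At an unreliable one,
\[
\epsilon_h(s,\pi_h(s))-\delta_h(s)\le2u\,b_h(s)\lesssim u\,b_h(s)^2 .
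\]
Part 3 now follows from \eqref{eq:l2} and \eqref{eq:expansion}. \qed

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

We first show the following. If two policies $\pi$ and $\pi'$ agree at all reliable nodes, then every design $m$ satisfies
\begin{equation}\label{eq:stable}
|F'(\pi',m^\eta)-F(\pi,m^\eta)|\lesssim u^2\rho .
\end{equation}
In proving this, unprimed quantities refer to $(P,\pi)$ and primed ones to $(P',\pi')$.

For $x=(s,a)$, put $\omega_h(x)=\rho_x+b_h(s)+(T_{h,x}[b_{h+1}^2])^{1/2}$. By \eqref{eq:l2}, $\sum_xd_h(x)\omega_h(x)\lesssim\rho$. By \eqref{eq:rratio}, \eqref{eq:b} and Lemma~\ref{lem:apriori}, we have $|r'_h-r_h|\lesssim\beta u\,r_h\,(b_h(s)+b_{h+1}(s'))$. Therefore,
\begin{align*}
\|T'_{h,x}-T_{h,x}\|_1&\le2\rho_x\max r'_h+P_x[|r'_h-r_h|]\lesssim\omega_h(x),\\
\big\|\sqrt{P'_x}\,g'_h-\sqrt{P_x}\,g_h\big\|_2&\le\rho_x\max|g'_h|+\beta^{-1}\big(P_x[(r'_h-r_h)^2]\big)^{1/2}\lesssim u\,\omega_h(x).
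\end{align*}
Couple the two tilted chains until they first differ in an action or a transition. Their actions can first differ only at an unreliable node, where $1\lesssim b_j(s_j)\le\omega_j(x_j)$. Hence
\[
\|d'_h-d_h\|_1\lesssim\sum_{j\le h}\sum_xd_j(x)\omega_j(x)\lesssim\rho .
\]
Since $\sqrt{v(x)}=\|\sum_hd_h(x)\sqrt{P_x}\,g_h\|_2$, the triangle inequality gives
\begin{equation}\label{eq:vstable}
\sum_x\big|\sqrt{v'(x)}-\sqrt{v(x)}\big|\lesssim u\sum_h\Big(\|d'_h-d_h\|_1+\sum_xd_h(x)\omega_h(x)\Big)\lesssim u\rho .
\end{equation}
We also have $\|w'_{m^\eta}-w_{m^\eta}\|_1\lesssim\rho$. Under generative access the two vectors are equal. Under rollout access, apply the same coupling to the original chains for each probe, and use $p_h\le A^Hw_0$ and $\sum_xw_0(x)\rho_x\le\sqrt H\rho$.

By Lemma~\ref{lem:apriori} and $w_{m^\eta}\ge\eta w_0$, there is a number $B\lesssim u$ such that all the points $(\sqrt{v(x)},w_{m^\eta}(x))$ and $(\sqrt{v'(x)},w'_{m^\eta}(x))$ lie in the convex cone $\{(y,w):0\le y\le Bw\}$. On this cone $y^2/w$ is continuous, and away from the origin its partial derivatives are bounded by $2B$ and $B^2$. Summing over $x$ and using \eqref{eq:vstable} proves \eqref{eq:stable}.

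Now let $m$ attain $\sigma'(\eta u)$ and let $\pi\in\Pi(\eta u/2)$. Change $\pi$ at the unreliable nodes to actions that are optimal for $P'$. The resulting policy $\pi'$ lies in $\Pi'(\eta u)$. Since $w'_{m^\eta}\ge(1-\eta)w'_m$, we have $F'(\pi',m^\eta)\le\sigma'(\eta u)^2/(1-\eta)$. By \eqref{eq:stable},
\[
F(\pi,m^\eta)-\sigma'(\eta u)^2/(1-\eta)\lesssim u^2\rho .
\]
Conversely, let $m_*$ attain $\sigma(2\eta u)$. Any $\pi'\in\Pi'(\eta u)$ becomes a member of $\Pi(2\eta u)$ when it is changed at the unreliable nodes to actions that are optimal for $P$. Using $m_*^\eta$ as a candidate design for $P'$, and \eqref{eq:stable} again,
\[
\sigma'(\eta u)^2-\sigma(2\eta u)^2/(1-\eta)\lesssim u^2\rho .
\]
The last two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Pairs at $\partial$ have $\chi_h=0$ and can be ignored. Every other reachable pair occurs at one depth, so $v^\pi(x)=d_h^\pi(x)^2\chi_h(x)^2$. A policy in $\Pi(\lambda)$ can be chosen independently in disjoint subtrees. For $y_i\ge0$ and probability vectors $\alpha$,
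\begin{equation}\label{eq:elementary}
\min_\alpha\max_i\frac{y_i^2}{\alpha_i}=\sum_iy_i^2,\qquad\min_\alpha\sum_i\frac{y_i^2}{\alpha_i}=\Big(\sum_iy_i\Big)^2,
\end{equation}
with minimizers $\alpha_i\propto y_i^2$ and $\alpha_i\propto y_i$, respectively. We show by backward induction that $U^2$ at a node is the value of the problem \eqref{eq:sigma} in the subtree of that node, when the subtree receives unit mass.

Under generative access, $w_m/H$ is an arbitrary probability vector. A decision node divides its mass among its actions, and the policy then picks the worst admissible one. The value is $\min_\alpha\max_aU_h(s,a)^2/\alpha_a$. A chance node divides its mass between itself and its subtrees, and the value is
\[
\min_\alpha\Big\{\frac{\chi_h(x)^2}{\alpha_x}+\sum_{s'}\frac{T_{h,x}(s')^2U_{h+1}(s')^2}{\alpha_{s'}}\Big\}.
\]
The recursion and the design follow from \eqref{eq:elementary}. The total mass $H$ contributes the factor $1/H$ to $\sigma(\lambda)^2$.

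Under rollout access, a design on a tree is equivalent to a choice of action probabilities at each decision node, so decision nodes are treated as before. At a chance node the pair itself has mass one, and the subtree of $s'$ has mass $P_x(s')$. The value is $\chi_h(x)^2+\sum_{s'}T_{h,x}(s')^2U_{h+1}(s')^2/P_x(s')$, as claimed. \qed

\section{Proof of Theorem~\ref{theo:upper}}\label{app:upper}

If $n<n_0z^2$, part 1 holds because no error exceeds $D$. We therefore assume $n\ge n_0z^2$, and put
\[
\Lambda=\frac{z^2}2+\ln(8S^2A),\qquad\rho^2=\frac{16S^2AH\Lambda}{\eta^3n}.
\]
Then $z^2/n\le\rho^2\lesssim z^2/n$. By increasing $C$, we can make $\rho$ smaller than any fixed power of $\eta/\Gamma$. In particular, $\rho\le\Gamma^{-2}$.

Let $I$ be the set of iterations $t\le n$ that feed the main table, and let $J=\{t\in I:t>\eta n\}$. Then $|J|\ge(1-3\eta)n$, and at least $\eta^2n$ pilot iterations precede each $t\in J$. Pairs with $w_0(x)=0$ are never called and have $\psi_x^\pi=0$, so we omit them.

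The pilot data do not depend on the main table. Conditionally on the pilot data, the designs $m_t$ are fixed and the iterations in $I$ are independent. Let $N(x)$ be the number of samples of $x$ in the main table. Its conditional mean is
\begin{equation}\label{eq:W}
W(x)=\sum_{t\in I}w_{m_t^\eta}(x)\ge\eta n\,w_0(x)/2 .
\end{equation}

\subsection{A good event}

Let $\Ev_0$ be the event that the pilot kernel is $\rho$-close to $P$ at every $t\in J$. Let $\Ev$ be the event that $\Ev_0$ holds, that the final main kernel $\hat P$ is $\rho$-close to $P$, and that
\begin{equation}\label{eq:counts}
|N(x)-W(x)|\le\sqrt{2HW(x)\Lambda}+H\Lambda\qquad\text{for all }x .
\end{equation}
We claim that $\P[\Ev]\ge1-e^{-z^2/2}$.

We may suppose that each table reads the successors of each pair from its own i.i.d.\ sequence. Fix a table and a pair $x$, and let $\mu_x=\eta^3nw_0(x)/(2H)$. At all the times in question, at least $\eta^2n$ iterations have fed the table. Given the past, each of them calls $x$ with probability at least $\eta w_0(x)/H$. The number of samples of $x$ from the first $\lceil\eta^2n\rceil$ of them therefore dominates a binomial variable of mean at least $2\mu_x$.

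Suppose first that $\mu_x\ge4\Lambda$. Apply the binomial Chernoff bound, and \eqref{eq:ville} for each successor. Except with probability $(1+2S)e^{-\Lambda}$, at all these times the table holds at least $\mu_x$ samples of $x$, and $\rho_x^2\le S\Lambda/\mu_x$. If instead $\mu_x<4\Lambda$, then $\rho_x^2\le2\le8\Lambda/\mu_x$. In both cases $w_0(x)\rho_x^2\le\rho^2/(SA)$. Under generative access, for large $C$ every pair falls under the first case, so every pair has been sampled and the support condition holds.

Given the pilot data, $N(x)$ is a sum of independent variables in $[0,H]$ with total variance at most $HW(x)$. By \eqref{eq:bernstein}, the bound \eqref{eq:counts} fails at $x$ with probability at most $2e^{-\Lambda}$. The total failure probability is at most $SA(4+4S)e^{-\Lambda}\le e^{-z^2/2}$, as claimed.

On $\Ev$, part 1 of Lemma~\ref{lem:linear} bounds the errors of the root action values by $\lesssim uz/\sqrt n$. This is at most $Dz\sqrt{n_0/n}$ for large $C$, which proves part 1 of the theorem.

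\subsection{Reduction to independent sums}

Let $Z^\pi=\sum_x\hat P_x[\psi_x^\pi]$. For $t\in I$, let $\xi_t^\pi$ be the sum of $\psi_x^\pi(s')/W(x)$ over the $H$ transitions $(x,s')$ of iteration $t$, and put
\[
M^\pi=\sum_{t\in I}\xi_t^\pi=\sum_x\frac{N(x)}{W(x)}\,\hat P_x[\psi_x^\pi].
\]
On $\Ev$, Lemma~\ref{lem:apriori} and $P_x[\psi_x^\pi]=0$ give $|\hat P_x[\psi_x^\pi]|\lesssim u\,w_0(x)\rho_x$. By \eqref{eq:W} and \eqref{eq:counts}, we also have $|N(x)/W(x)-1|\lesssim\rho/\sqrt{w_0(x)}+\rho^2/w_0(x)$. Hence, for all $\pi$ simultaneously,
\begin{equation}\label{eq:ZM}
|Z^\pi-M^\pi|\lesssim u\sum_x\big(\rho\sqrt{w_0(x)}\,\rho_x+\rho^2\rho_x\big)\lesssim u\rho^2 .
\end{equation}

Now condition on the pilot data. The $\xi_t^\pi$ are independent, and $|\xi_t^\pi|\lesssim u/n$ by Lemma~\ref{lem:apriori} and \eqref{eq:W}. Within one iteration, each term of $\xi_t^\pi$ has mean zero given the probe and the earlier transitions. So $M^\pi$ is centered, and its variance is
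\[
\varsigma_\pi^2=\sum_{t\in I}\sum_xw_{m_t^\eta}(x)\frac{v^\pi(x)}{W(x)^2}=\sum_x\frac{v^\pi(x)}{W(x)}\le\frac1{|J|^2}\sum_{t\in J}F(\pi,m_t^\eta).
\]
The last step uses $W\ge\sum_{t\in J}w_{m_t^\eta}$ and the convexity of $w\mapsto1/w$. For $\eta\le1/8$ we have $(1-\eta)^{-1}(1-3\eta)^{-1/2}\le1+4\eta$. On $\Ev_0$, Lemma~\ref{lem:design} therefore gives
\begin{equation}\label{eq:variance}
\sqrt n\,\varsigma_\pi-(1+4\eta)\,\sigma(2\eta u)\lesssim u\sqrt\rho\qquad\text{for all }\pi\in\Pi(\eta u/2).
\end{equation}

\subsection{Proof of part 2}

Fix $\pi^*\in\Pi(0)$ and pilot data in $\Ev_0$. Apply \eqref{eq:bernstein}, with $z^2/2$ in place of $\Lambda$, to $M^{\pi^*}$ and to $-M^\pi$ for each $\pi\in\Pi(\eta u/2)$. Policies with the same trajectory law have the same $M^\pi$, so this takes at most $\nu(\eta u)+1$ applications. With probability at least $1-(\nu(\eta u)+2)e^{-z^2/2}$, all these bounds hold together with $\Ev$. In that case, parts 2 and 3 of Lemma~\ref{lem:linear}, \eqref{eq:ZM} and \eqref{eq:variance} give
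\[
|\hat V_n-V^*|-(1+4\eta)\,\sigma(2\eta u)\frac z{\sqrt n}\ \lesssim\ u\sqrt\rho\,\frac z{\sqrt n}+u\rho^2+\frac{uz^2}{n}\ \lesssim\ u\sqrt\rho\,\frac z{\sqrt n}.
\]
For large $C$, the right-hand side including its hidden factor is at most $\eta uz/\sqrt n$. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}

Take $z=\ln n$ above. The MDP is fixed, so the factors hidden in $\lesssim$ are polylogarithmic in $n$. For large $n$ we have $n\ge n_0z^2$ and $\Pi(2\eta u)=\Pi(0)$, and all policies in this set have the same $M^\pi=M$ and $\varsigma_\pi=\varsigma$.

On $\Ev$, Lemma~\ref{lem:linear} and \eqref{eq:ZM} give $|\hat V_n-V^*-M|\le(\ln n)^{O(1)}/n$. The complement of $\Ev$ has probability at most $e^{-(\ln n)^2/2}$, and there $|\hat V_n-V^*|\le D$ and $|M|\lesssim u$. So $\hat V_n-V^*-M$ has $L^2$ norm at most $(\ln n)^{O(1)}/n$. Since $\E[M]=0$, this bounds the bias.

We have $n\varsigma^2\ge\sigma_*^2$, because $W=|I|\,w_m$ for some design $m$ and $|I|\le n$. On $\Ev_0$, \eqref{eq:variance} gives $n\varsigma^2\le\sigma_*^2+o(1)$. Hence $n\E[M^2]\to\sigma_*^2$. The terms $\sqrt n\,\xi_t$ are uniformly $o(1)$, so Lindeberg's theorem, applied conditionally on the pilot data, gives the limit law. \qed

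\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

\paragraph{Proof of part 1.}
Suppose that \eqref{eq:achieve} holds with $0\le\sigma<\sigma_*$. Choose $\sigma_1\in(\sigma,\sigma_*)$ and $\eta\in(0,1/8]$ such that
\[
q=\frac{\sigma_1^2}{(1-\eta)^2\sigma_*^2}<1 .
\]
Choose $z_0\ge1$ with $\theta e^{-z_0^2/2}<\eta$. For large $n$, the event $E_n=\{\hat V_n\ge V^*-\sigma z_0/\sqrt n\}$ has probability at least $1-\eta$ under $P$. Fix $z\ge1$ with $(\sigma_1-\sigma)z>\sigma z_0$, and let $\varepsilon=\sigma_1z/\sqrt n$.

Let $N(x)$ count the calls of the algorithm at $x$. There is a design $m$, depending on $n$, with $\E[N(x)]=nw_m(x)$ under $P$. This is immediate under generative access. Under rollout access, a linear functional of the expected visit counts of one trajectory is an expected additive cost, and is minimized by a deterministic Markovian policy. By the separation theorem, the expected visit counts of any way of choosing actions lie in the convex hull of those of such policies.

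By the definition of $\sigma_*$, some $\pi\in\Pi(0)$ has $F:=F(\pi,m^\eta)\ge\sigma_*^2$. Define
\[
P'_x(s')=P_x(s')\big(1-f_x(s')\big),\qquad f_x=\frac{\varepsilon\,\psi_x^\pi}{F\,w_{m^\eta}(x)},
\]
with $f_x=0$ if $w_0(x)=0$. We have $P_x[f_x]=0$. Since $w_{m^\eta}\ge\eta w_0$, we also have $\max|f_x|=O(\varepsilon)$, uniformly in $m$ and $\pi$. For large $n$, $P'$ is therefore a kernel in $\mathcal U$ that is $O(\varepsilon)$-close to $P$. Moreover,
\[
Z^\pi=\sum_xP'_x[\psi_x^\pi]=-\frac\varepsilon F\sum_x\frac{v^\pi(x)}{w_{m^\eta}(x)}=-\varepsilon .
\]
Part 2 of Lemma~\ref{lem:linear} gives $V'_0(s_0)\le V^*-\varepsilon+O(\varepsilon^2)$. By the choice of $z$, for large $n$ the event $E_n$ implies $\hat V_n-V'_0(s_0)>\sigma z/\sqrt n$.

Next, $\KL(P_x\|P'_x)=-P_x[\ln(1-f_x)]=(1+O(\varepsilon))P_x[f_x^2]/2$. Using $w_m\le w_{m^\eta}/(1-\eta)$,
\[
\KL(\P\|\P')\le(1+o(1))\frac{n\varepsilon^2}{2(1-\eta)F}\le(1+o(1))(1-\eta)\frac{qz^2}2 .
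\]
By \eqref{eq:change}, $\liminf_n\P'[E_n]\ge\frac14e^{-qz^2/2}$. Hence \eqref{eq:achieve} forces $\frac14e^{-qz^2/2}\le\theta e^{-z^2/2}$ for all large $z$. This is impossible, since $q<1$.

\paragraph{Proof of part 2.}
Let $\sigma_*<\sigma_1<\sigma$, and let $m_*$ attain $\sigma_*$. For small $\alpha>0$, the design $m=(1-\alpha)m_*+\alpha m_0$ has $F(\pi,m)<\sigma_1^2$ for all $\pi\in\Pi(0)$. Among kernels with the same supports as $P$, the map $P'\mapsto F'(\pi,m)$ is continuous, because unreachable pairs contribute zero and all other denominators are positive. The gaps are continuous too. So there are $\lambda>0$ and a neighborhood $\mathcal U$ on which $\Pi'(\lambda)\subseteq\Pi(0)$ and $\sigma'(\lambda)\le\sigma_1$.

On $\mathcal U$, $\Gamma'$ is bounded by \eqref{eq:kappa}. With the choice \eqref{eq:kn}, we have $\eta\to0$ and $n_0=o(n)$ uniformly on $\mathcal U$. Part 2 of Theo.~\ref{theo:upper} then gives \eqref{eq:achieve} with $\theta=A^{SH}+2$. \qed

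\section{Proofs of Propositions~\ref{prop:compare} and~\ref{prop:nogauss}}\label{app:stream}

\paragraph{Proof of part 1 of Proposition~\ref{prop:compare}.}
We drop the optimal policy from the notation. Every vector $w_m$ available under rollout access has total mass $H$, so it is also available under generative access. Hence $\sgen\le\sroll$.

By the triangle inequality, $\sqrt{v(x)}\le\sum_hd_h(x)\chi_h(x)$. By \eqref{eq:gbound}, $\chi_h^2\le u^2(1+P_x[r_h^2])\le2\kappa u^2$. Then \eqref{eq:elementary} gives $\sgen^2=H^{-1}(\sum_x\sqrt{v(x)})^2\le2H\kappa u^2$.

Under rollout access, consider the design that always plays the optimal policy, for which $w=\sum_hp_h$. Since $d_h(x)=\E[L_h\mathbf 1(x_h=x)]$, two applications of the Cauchy--Schwarz inequality give
\[
\sroll^2\le\sum_x\frac{(\sum_hd_h(x)\chi_h(x))^2}{\sum_hp_h(x)}\le\sum_{h,x}\frac{d_h(x)^2\chi_h(x)^2}{p_h(x)}\le\sum_h\E[L_h^2\chi_h(x_h)^2].
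\]
The process $L_h$ is a martingale with increments $\beta L_hg_h$, and $L_H=e^{\beta(G-V^*)}$ by \eqref{eq:density}. The last sum therefore equals $\sstr^2$. On a tree, unrolling the recursion of Lemma~\ref{lem:tree} shows that $\sroll^2$ equals this same sum.

\paragraph{Proof of part 2 of Proposition~\ref{prop:compare}.}
Let $Y_t=e^{\beta(G_t-V^*)}$, so that $\bar Y=n^{-1}\sum_tY_t=e^{\beta(\Vs-V^*)}$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rollouts and the internal randomness of the rule. Given $\mathcal F_{t-1}$, rollout $t$ follows one of finitely many deterministic history-dependent policies. By \eqref{eq:density},
\[
\E[Y_t\mid\mathcal F_{t-1}]=\E\big[L_He^{\beta\sum_h\Delta_h(x_h)}\mid\mathcal F_{t-1}\big]\ge1 .
\]
Equality holds only if the policy almost surely uses actions of gap zero, in which case it induces the optimal trajectory law. Otherwise the excess over one is at least a fixed positive number.

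Since $\bar Y$ is bounded and tends to one in probability, $\E[\bar Y]\to1$. So the expected fraction of rollouts that do not have the optimal law tends to zero. The martingale $X_n=\sum_{t\le n}(Y_t-\E[Y_t\mid\mathcal F_{t-1}])$ thus has bounded increments whose average conditional variance tends to $\beta^2\sstr^2$ in probability. Under these conditions, $X_n/\sqrt n$ converges in law to $\mathcal N(0,\beta^2\sstr^2)$ \citep[Corollary~3.1]{hall_1980}. The claim follows from $\bar Y\ge1+X_n/n$. \qed

\paragraph{Proof of Proposition~\ref{prop:nogauss}.}
Take $H=1$, $\gamma=1$ and two actions. The first leads to cost $0$. The second leads to cost $1$ with probability $p$ and to cost $-1$ otherwise. Choose $p\in(0,1)$ so that the second action has positive ERM, and $p'\in(0,1)$ so that it has ERM $-2\varepsilon<0$. These define the two MDPs.

Let $N$ count the uses of the second action. In the first MDP, $\E[e^{\beta\Vs}]-1$ is a positive constant times $\E[N]/n$. The hypothesis then gives $\E[N]=O(\sqrt n)$, and so $\KL(\P\|\P')=O(\sqrt n)$. The event $\{\Vs\ge-\varepsilon\}$ has probability tending to one in the first MDP. By \eqref{eq:change}, it has probability at least $e^{-O(\sqrt n)}$ in the second, where $V^*=-2\varepsilon$. \qed

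\end{document}
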